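\documentclass[pre,10pt,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Free energy barriers and memory lifetimes of binary Dense Associative Memory at exponential load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ binary neurons that store $e^{\alpha N}$ independent uniform patterns, $0<\alpha<\ln2$, at a fixed inverse temperature $\beta$. We find the quenched free energy for every continuous cost function of finitely many extreme overlaps. When the energy per neuron is, to leading order, a continuous nonincreasing function of the largest overlap, we determine the exponent of the heat-bath mixing time and the number of exponentially slow modes per pattern. These are governed by the usual one-overlap landscape and by a second function, which describes direct passes between memories. For the Log-Sum-Exponential (LSE) model we obtain the retrieval threshold and the exponent of the lifetime of a memory. When its interaction strength is at least $\beta$, these are the Shannon capacity and the classical error exponent of a binary symmetric channel, and the model is optimal in the following sense. No Markov dynamics with random single-neuron updates and the same minimal noise has a larger capacity, whatever its encoding and readout. None has a larger lifetime exponent above an explicit critical load, or at any load if random patterns are read out by their largest overlap.
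\end{abstract}

\maketitle

A Dense Associative Memory (DenseAM) stores patterns in the valleys of a strongly nonlinear energy function \cite{kh}. With an exponential interaction, or with its logarithm, the Log-Sum-Exponential (LSE) energy, $N$ neurons can hold exponentially many patterns \cite{cg,demi,ramsauer}. A physical network is also noisy. At positive temperature every valley is eventually left, so one wants to know how many memories survive, and for how long.

For the Hopfield model \cite{hopfield}, the study of noise began with the free energy calculations of Amit, Gutfreund and Sompolinsky \cite{ags}. At exponential load, most results concern zero temperature \cite{demi,lm,albanese,gayrard}. Sumedha and Singh \cite{ss} derived a free energy functional for a general cost function of finitely many patterns, and proposed to read the dynamics from its shape. They extended it to the binary LSE model at exponential load by treating the other overlaps as Gaussian. For neurons on a sphere, Petrova, Polyachenko and State \cite{pps} gave a non-rigorous derivation of the retrieval boundary at positive temperature, and estimated escape times from a one-overlap barrier. The binary LSE partition function also occurs in information theory, where Merhav \cite{merhav} computed its annealed free energy and showed self-averaging in part of the phase diagram. To our knowledge, the true barriers of these models were not known.

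We prove four results. Theorem~\ref{t:free} gives the quenched free energy at exponential load for a general cost function of the extreme overlaps. Theorem~\ref{t:spec} identifies the landscape that governs the dynamics when the energy depends monotonically on the largest overlap. The one-overlap functional is not enough for this, because it misses the passes that lead directly from one memory to another. Theorem~\ref{t:life} gives the threshold and the memory lifetime of the LSE model. Theorem~\ref{t:opt} bounds the capacity and lifetime of every Markov memory with the same noise. The LSE model with a large enough interaction strength meets the capacity bound, and it meets the lifetime bound above a critical load.

Several ideas come from earlier work. Reading small eigenvalues from valley depths is classical \cite{hs,begk}, and the spectral gap of the random energy model was found in Ref.~\cite{fikp}. The relation between spin models and codes goes back to Sourlas \cite{sourlas}, and the exponents in Table~\ref{tab} are known as decoding error exponents \cite{gallager,bf}. Storage in noisy media was studied in Refs.~\cite{taylor,gbp}. Our converse adapts the sphere-packing bound for channels with feedback \cite{dobrushin}.

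We take neurons $s_i=\pm1$ and $P=\lfloor e^{\alpha N}\rfloor$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$. The overlaps are $m^\mu(s)=\xi^\mu\cdot s/N$, and $m_{\max}(s)$ is the largest of them. The parameters $0<\alpha<\ln2$ and $0<\beta<\infty$ are fixed. Define $m_\alpha\in(0,1)$ by
\begin{equation}
I(m_\alpha)=\alpha,\qquad I(m)=\frac{1+m}{2}\ln(1+m)+\frac{1-m}{2}\ln(1-m).
\end{equation}
One step of the heat-bath dynamics picks a uniformly random neuron and redraws it from its conditional law under the Gibbs measure, which is proportional to $e^{-\beta H}$.

``With high probability'' (whp) means with probability tending to one as $N\to\infty$. We write $a\lesssim b$ for $a\le e^{o(N)}b$, uniformly in configurations, pattern indices, overlaps and test functions. We write $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Prescribed overlaps are rounded to attainable values.

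For a law $Q$ on $\{\pm1\}^\ell$, let $D(Q)$ be its relative entropy with respect to the uniform law, and let $Q_A$ be its marginal on a set $A$ of coordinates. We use the method of types \cite{ck}. A list of $\ell$ strings of length $N$ has polynomially many possible empirical laws. Independent uniform strings have a possible empirical law $Q$ with probability $\asymp e^{-ND(Q)}$. If the strings in $A$ are given and have empirical law $Q_A$, this probability is $\asymp e^{-N[D(Q)-D(Q_A)]}$.

Let $n(s,m)$ be the number of patterns with overlap $m$ with $s$. Its mean is $\bar n(m)\asymp e^{N[\alpha-I(m)]}$.

\begin{lemma}\label{l:count}
Whp, $|n(s,m)-\bar n(m)|\le \bar n(m)/N+N^4$ for all $s$ and $m$. The corresponding bound holds for each half of the list of patterns.
\end{lemma}

\begin{proof}
Each count is binomial. By Bernstein's inequality each bound fails with probability at most $e^{-cN^3}$, and there are $O(N2^N)$ bounds.
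\end{proof}

Put $m_\pm=m_\alpha\pm N^{-1/4}$. Since $\ln\bar n(m_-)$ has order $N^{3/4}$, the lemma shows that
\begin{equation}\label{e:cover}
N\le\#\{\mu: m^\mu(s)\ge m_-\}\lesssim1\quad\text{for every }s.
\end{equation}
The same holds for overlaps below $-m_-$.

\medskip
{\it Free energy for a general cost function:} Fix $r$. Let $\bm m(s)$ list the $r$ largest and the $r$ smallest overlaps of $s$, in nonincreasing order. For a law $Q$ of signs $(\sigma,x_1,\dots,x_{2r})$, put $\bm m(Q)=(\mathbb E_Q\,\sigma x_j)_{j\le2r}$. Call $Q$ admissible if $\bm m(Q)$ is nonincreasing, its first $r$ entries are at least $m_\alpha$, its last $r$ entries are at most $-m_\alpha$, and
\begin{equation}\label{e:adm}
D(Q_A)\le|A|\alpha\quad\text{for every set $A$ of $x$-coordinates}.
\end{equation}
The admissible laws form a compact set. It contains the law in which $\sigma$ is uniform and the $\sigma x_j$ are independent of $\sigma$ and of each other, with means $\pm m_\alpha$.

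\begin{theorem}\label{t:free}
For every continuous $f:[-1,1]^{2r}\to\mathbb R$, in probability,
\begin{equation}
\frac1N\ln\Big(2^{-N}\sum_se^{N\beta f(\bm m(s))}\Big)\longrightarrow
\max_{Q\ \mathrm{admissible}}\big[\beta f(\bm m(Q))-D(Q)+2r\alpha\big].
\end{equation}
\end{theorem}

Constraints of the form (\ref{e:adm}) also decide which small structures occur in a random code \cite{gmrsw}. An annealed calculation omits them.

\begin{proof}
Fix $\eps>0$. Assign to each $s$ the empirical law $Q$ of $s$ and its $2r$ extreme patterns. By a union bound, whp no set $A$ of at most $2r$ patterns has relative entropy above $|A|\alpha+\eps$. By Markov's inequality, whp the fraction of configurations assigned to each $Q$ is at most $e^{N[2r\alpha-D(Q)+\eps]}$. By Eq.~(\ref{e:cover}), all limit points of the assigned laws, as $N\to\infty$ and $\eps\to0$, are admissible. This proves the upper bound.

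For the lower bound, take a maximizer $Q$ and delete the coordinates with $|m_j|=m_\alpha$. Each deletion lowers $D(Q)$ by at least $I(m_\alpha)=\alpha$. Hence, if $\ell$ coordinates $x_j$ remain, the new value of $D(Q)-\ell\alpha$ is at most the original $D(Q)-2r\alpha$. Now mix $Q$ with a little of the uniform law. By convexity, Eq.~(\ref{e:adm}) becomes strict for nonempty $A$. We still have $|m_j|>m_\alpha+\eps$ for small $\eps$. Finally, round $Q$ to a possible empirical law.

Let $Y$ count the ordered $\ell$-tuples of distinct pattern indices whose empirical law is the $x$-marginal of $Q$. Sorting pairs of tuples by the positions $A$ of the second tuple that are shared with the first gives
\[
\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\lesssim\sum_{A\neq\emptyset}e^{-N[|A|\alpha-D(Q_A)]},
\]
which is exponentially small. Every such tuple is completed to the law $Q$ by the same number of configurations $s$. The number of pairs (tuple, $s$) is therefore whp asymptotic to its mean, which is $\asymp2^Ne^{N[\ell\alpha-D(Q)]}$.

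The other patterns are independent of such a pair. One of them has overlap of modulus above $m_\alpha+\eps$ with probability $o(1)$. By Markov's inequality, whp this happens for only a vanishing fraction of the pairs. In each remaining pair, $s$ determines the tuple up to order. By Eq.~(\ref{e:cover}), the other entries of $\bm m(s)$ are within $\eps$ of $\pm m_\alpha$. Let $\eps$ and the mixing weight tend to zero.
\end{proof}

\medskip
{\it Barriers and slow modes:} We now assume that, whp and uniformly in $s$,
\begin{equation}\label{e:H}
H(s)=-Nu(m_{\max}(s))+o(N),\qquad u\text{ continuous and nondecreasing on }[0,1].
\end{equation}
This class contains the logarithmic DenseAMs. Indeed, for any continuous nondecreasing $g$, Lemma~\ref{l:count} gives
\begin{equation}\label{e:logsum}
\frac1N\ln\sum_\mu e^{Ng(m^\mu(s))}=\max\Big\{g(m_{\max}(s)),\ \max_{|m|\le m_\alpha}[\alpha-I(m)+g(m)]\Big\}+o(1).
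\end{equation}

A configuration can have the same overlap $m\ge0$ with two patterns whose mutual overlap is $q\ge2m-1$. The pairs $(s_i\xi_i^\mu,s_i\xi_i^\nu)$ then have the empirical law $Q_{m,q}(x,y)=(1+mx+my+qxy)/4$. Its relative entropy is
\begin{equation}
J(m,q)=I(q)+\frac{1+q}{2}\,I\Big(\frac{2m}{1+q}\Big).
\end{equation}
This function is convex. Its minimum in $q$ is $2I(m)$, attained at $q=m^2$. The landscape consists of two functions on $[m_\alpha,1]$:
\begin{equation}\label{e:FG}
\F(m)=I(m)-\beta u(m),\qquad
\G(m)=\min_{2m-1\le q\le m_\alpha}J(m,q)-\alpha-\beta u(m).
\end{equation}
Infima over empty sets are $+\infty$. The function $\F$ is the one-overlap landscape, and $\G$ is the height of the passes from a typical memory to its neighbours. We have $\G\ge\F$, with equality at $m_\alpha$.

A valley is a nonempty interval $V$ that is open relative to $[m_\alpha,1]$. Let $\partial V$ be its relative boundary. The rim and the depth of $V$ are
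\begin{equation}
R(V)=\min\Big\{\inf_{\partial V}\F,\ \inf_V\G\Big\},\qquad \operatorname{depth}(V)=R(V)-\inf_V\F .
\end{equation}
For $\gamma>0$, let $v(\gamma)$ be the largest number of disjoint valleys of depth greater than $\gamma$. It is finite because $\F$ is uniformly continuous. Define
\begin{equation}
E=\sup_V\operatorname{depth}(V),\qquad
B=\max_{m_\alpha\le a\le c\le b\le1}\big[\F(c)-\max\{\F(a),\F(b)\}\big].
\end{equation}
Write the eigenvalues of the transition matrix as $1-\omega_j$, with $0=\omega_0<\omega_1\le\cdots$. Let $\mathcal N(\gamma)$ count the indices $j$ with $\omega_j<e^{-N\gamma}$.

\begin{theorem}\label{t:spec}
Assume Eq.~(\ref{e:H}). Then, in probability,
\begin{equation}
-\frac1N\ln\omega_1\longrightarrow\max\{E,B\},
\end{equation}
and $\mathcal N(\gamma)/P\to v(\gamma)$ at every $\gamma>0$ where $v$ is continuous.
\end{theorem}

The transition matrix is positive semidefinite, and every Gibbs probability is at least $e^{-O(N)}$. The worst-case mixing time is therefore also $e^{N\max\{E,B\}+o(N)}$.

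For the proof, put $w(s)=e^{N\beta u(m_{\max}(s))}$, and let $s^i$ be $s$ with neuron $i$ flipped. Define
\[
|\nabla\psi|^2(s)=\sum_i[\psi(s^i)-\psi(s)]^2,\qquad
\|\psi\|^2=2^{-N}\sum_sw\psi^2,\qquad
\Dir(\psi)=2^{-N}\sum_sw|\nabla\psi|^2 .
\]
We have $e^{-\beta H(s)}\asymp w(s)\asymp w(s^i)$. By the min-max principle, the $\omega_j$ agree up to uniform factors $e^{o(N)}$ with the min-max values of $\Dir(\psi)/\|\psi\|^2$.

We decompose the Gibbs measure into overlapping pieces, in the spirit of Ref.~\cite{mr}. Let $\av{\cdot}_{\mu,m}$ be the uniform average over the sphere $\{s:m^\mu(s)=m\}$. Equation~(\ref{e:cover}) and the monotonicity of $u$ give $w\asymp\sum_{\mu:m^\mu\ge m_-}e^{N\beta u(m^\mu)}$. Hence, for every function $\chi\ge0$,
\begin{equation}\label{e:mix}
2^{-N}\sum_sw\chi\asymp\sum_\mu\sum_{m\ge m_-}e^{-N\F(m)}\av{\chi}_{\mu,m}.
\end{equation}
Here $\F$ is extended to $[m_-,1]$ by the same formula. The next lemma controls motion towards and away from a single pattern.

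\begin{lemma}\label{l:radial}
Whp, for all $\psi$ and all $a,b\ge m_-$,
\[
\sum_\mu\big\langle(\psi-\av{\psi}_{\mu,b})^2\big\rangle_{\mu,a}\lesssim e^{N\max\F}\,\Dir(\psi),
\]
where the maximum is taken between $a$ and $b$.
\end{lemma}

\begin{proof}
Flipping a random neuron that disagrees with $\xi^\mu$ maps the uniform law on one sphere to the uniform law on the next. Thus
\[
(\av{\psi}_{\mu,m+2/N}-\av{\psi}_{\mu,m})^2\le\av{|\nabla\psi|^2}_{\mu,m}.
\]
On a sphere, the Bernoulli--Laplace chain flips one agreeing and one disagreeing neuron, and has spectral gap at least $4/N$ \cite{ds}. A move $s\to s'$ of this chain satisfies $[\psi(s)-\psi(s')]^2\le2|\nabla\psi|^2(s)+2|\nabla\psi|^2(s')$. The variance of $\psi$ on the sphere is therefore at most $N\av{|\nabla\psi|^2}_{\mu,m}$.

Combine these bounds by the Cauchy--Schwarz inequality along the spheres from $a$ to $b$. Then use $\sum_\mu\av{|\nabla\psi|^2}_{\mu,m}\lesssim e^{N\F(m)}\Dir(\psi)$, which follows from Eq.~(\ref{e:mix}).
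\end{proof}

Call $(m,q)$ regular if $m\ge m_\alpha$ and $\max\{0,2m-1\}<q<m_\alpha$. Each minimizing pair in Eq.~(\ref{e:FG}) is a limit of regular pairs. Indeed, if $m^2<m_\alpha$ then $(m,m^2)$ is regular, and otherwise we multiply $(m,m_\alpha)$ by a number slightly below one. The following lemma shows that the passes of any one regular kind connect all the memories.

\begin{lemma}\label{l:hop}
Fix a regular pair $(m,q)$. Whp, for every $\psi$, the numbers $a_\mu=\av{\psi}_{\mu,m}$ and their mean $\bar a$ satisfy
\[
\sum_\mu(a_\mu-\bar a)^2\lesssim e^{N[J(m,q)-\alpha-\beta u(m)]}\,\Dir(\psi).
\]
\end{lemma}

\begin{proof}
Draw three strings $s,x,y$ by taking $s$ uniform and, independently of $s$, the pairs $(s_ix_i,s_iy_i)$ independent with law $Q_{m,q}$. Condition the three overlaps to be within $N^{-1/3}$ of $m,m,q$. This event has probability $1-o(1)$. Let $\varrho(s,x,y)$ be the resulting density with respect to the uniform law, and put $k(x,y)=2^{-N}\sum_s\varrho(s,x,y)$. Then
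\[
\varrho\lesssim e^{NJ(m,q)},\qquad M:=\max k\lesssim e^{NI(q)} .
\]
Since $q<m_\alpha$, the ratio $P/M$ is exponentially large.

The kernel $k$ depends only on $x\cdot y$. It acts by convolution with a law at total variation distance $o(1)$ from that of independent signs of mean $q$. So the kernel $k-1$ has operator norm at most $q+o(1)$ on $L^2$ of the cube. All $L^2$ norms in this proof refer to uniform probability measures.

We claim that this bound survives restriction to the patterns; see Ref.~\cite{lmsy} for results of this kind. Split the patterns into halves $\mathcal A$ and $\mathcal B$. By Lemma~\ref{l:count}, the average of $k(\xi^\mu,y)$ over either half is $1+o(1)$, uniformly in $y$.

We use the matrix Chernoff bound \cite{tropp}. Let $z_1,\dots,z_n$ be independent copies of a vector $z$ in dimension $d$, with $|z|^2\le L$ and $\|\mathbb E\,z\otimes z\|\le c$. For $0<\delta\le1$, the bound says that $\|n^{-1}\sum z_j\otimes z_j\|\le(1+\delta)c$, except with probability at most $d\exp(-\delta^2cn/3L)$.

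First apply it to the vectors $k(\xi^\mu,\cdot)-1$, $\mu\in\mathcal A$, with $d=2^N$ and $L=M$. Whp the kernel $k-1$ has norm at most $q+o(1)$ from $L^2(\mathcal A)$ to $L^2$ of the cube. Next condition on the patterns in $\mathcal A$, and apply it to the vectors $(k(\xi^\mu,\xi^\nu)-1)_{\mu\in\mathcal A}$, $\nu\in\mathcal B$, with $L=2M+1$. Whp the same kernel has norm at most $q+o(1)$ from $L^2(\mathcal A)$ to $L^2(\mathcal B)$. This proves the claim.

Given $(a_\mu)$, subtract a constant so that its means over the two halves are opposite. Expanding the square gives
\[
\frac1{|\mathcal A||\mathcal B|}\sum_{\mu\in\mathcal A,\,\nu\in\mathcal B}k(\xi^\mu,\xi^\nu)(a_\mu-a_\nu)^2
\ge(1-q-o(1))\big(\|a\|_{L^2(\mathcal A)}^2+\|a\|_{L^2(\mathcal B)}^2\big).
\]
Undo the shift, and use $(a_\mu-a_\nu)^2\le2[\psi(s)-a_\mu]^2+2[\psi(s)-a_\nu]^2$ together with the symmetry of $\varrho$ in $x,y$. We obtain
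\[
\sum_\mu(a_\mu-\bar a)^2\le\frac{C}{P}\,2^{-N}\sum_{s,\mu,\nu}\varrho(s,\xi^\mu,\xi^\nu)\,[\psi(s)-a_\mu]^2 .
\]
By Eq.~(\ref{e:cover}), only $e^{o(N)}$ indices $\nu$ contribute for each $s$. The right side is thus
\[
\lesssim e^{N[J(m,q)-\alpha-I(m)]}\sum_{|m'-m|\le N^{-1/3}}\ \sum_\mu\av{(\psi-a_\mu)^2}_{\mu,m'} .
\]
By Lemma~\ref{l:radial}, the double sum is $\lesssim e^{N\F(m)}\Dir(\psi)$.
\end{proof}

We also need to know that a typical memory has no lower passes. Call $\mu$ isolated if $|\xi^\mu\cdot\xi^\nu|\le Nm_+$ for all $\nu\ne\mu$. A union bound shows that a given pattern is isolated whp. Hence whp all but $o(P)$ patterns are isolated.

\begin{lemma}\label{l:pair}
Whp the following holds for every isolated $\mu$ and every law $Q$ of two signs $(x,y)$. Consider the configurations $s$ for which, for some $\nu\neq\mu$, the pairs $(s_i\xi^\mu_i,s_i\xi^\nu_i)$ have empirical law $Q$. Their fraction is $\lesssim e^{N[\alpha-D(Q)]}$, and it is zero unless $|\mathbb E_Q\,xy|\le m_+$.
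\end{lemma}

\begin{proof}
The two patterns must have overlap $q=\mathbb E_Q\,xy$. If $|q|\le m_+$, Lemma~\ref{l:count} leaves $\lesssim e^{N[\alpha-I(q)]}$ choices of $\nu$. Each contributes a fraction $\lesssim e^{-N[D(Q)-I(q)]}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:spec}]
We first construct slow modes. Let $V$ have depth greater than $\gamma>0$, and put
\[
S_{\mu,V}=\{s:m^\mu\in V,\ m^\mu>m^\nu\text{ for all }\nu\ne\mu\}.
\]
Choose $m\in V$ with $m>m_\alpha$ and $\F(m)<R(V)-\gamma$. The expected fraction of the sphere $\{m^\mu=m\}$ that lies outside $S_{\mu,V}$ is at most $Pe^{-NI(m)}\to0$. So whp, for all but $o(P)$ patterns,
\begin{equation}\label{e:mass}
\|1_{S_{\mu,V}}\|^2\gtrsim e^{-N\F(m)} .
\end{equation}

Let $\mu$ be isolated, and let $s\in S_{\mu,V}$ have a neighbour outside this set. There are two cases. In the first, $m^\mu(s)$ is within $2/N$ of a point of $\partial V$, or of $m_\alpha$ if $m_\alpha\in V$. At these points $\F\ge R(V)$. In the second, $|m^\mu(s)-m^\nu(s)|\le4/N$ for some $\nu\ne\mu$. Every limit point of the corresponding empirical laws is some $Q_{m',q}$, with $m'$ in the closure of $V$ and $q\le m_\alpha$. For these laws,
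\[
D(Q_{m',q})-\alpha-\beta u(m')\ge\G(m')\ge R(V).
\]
Together with Lemma~\ref{l:pair}, the two cases give $\Dir(1_{S_{\mu,V}})\lesssim e^{-NR(V)}$.

Different patterns and disjoint valleys give disjoint sets $S_j$. An edge of the cube meets at most two of them, so $\Dir(\sum c_j1_{S_j})\le2\sum c_j^2\Dir(1_{S_j})$. The min-max principle gives
\begin{equation}\label{e:lower}
\mathcal N(\gamma)\ge(v(\gamma)-o(1))P .
\end{equation}
In particular $\omega_1\le e^{-N\gamma}$ whp if $0<\gamma<E$.

If $0<\gamma<B$, choose $m_\alpha<a<c<b$ with $\F(c)-\max\{\F(a),\F(b)\}>\gamma$. Consider the indicators of $\{m_{\max}<c\}$ and $\{m_{\max}\ge c\}$. The argument for Eq.~(\ref{e:mass}) shows that their squared norms are $\gtrsim Pe^{-N\F(a)}$ and $\gtrsim Pe^{-N\F(b)}$. Both have $\Dir\lesssim Pe^{-N\F(c)}$. So again $\omega_1\le e^{-N\gamma}$ whp. Since $\omega_1\le1$, we have proved that $-N^{-1}\ln\omega_1\ge\max\{E,B\}-o(1)$.

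We now bound the number of slow modes from above. Fix $\gamma>0$. Let $V_m$ be the component of $\{\F<\F(m)+\gamma\}\subset[m_\alpha,1]$ that contains $m$. Call $b$ a bottom if it is the leftmost minimizer of $\F$ on $V_b$. The leftmost minimizer on any $V_m$ is a bottom. Two of these components that meet are nested, so different bottoms have disjoint sets $V_b$. By uniform continuity there are finitely many bottoms.

For each bottom $b$ we impose linear conditions on $\psi$.
\begin{itemize}
\item If $\inf_{V_b}\G\ge\F(b)+\gamma$, then $V_b$ has depth at least $\gamma$. We impose the $P$ conditions $\av{\psi}_{\mu,b}=0$.
\item Otherwise we impose the single condition $\sum_\mu\av{\psi}_{\mu,b}=0$.
\end{itemize}
In the second case there is a regular pair with $m\in V_b$ and $J(m,q)-\alpha-\beta u(m)<\F(b)+\gamma$. Lemma~\ref{l:hop} bounds the variation over $\mu$ of the averages at $m$, and Lemma~\ref{l:radial} transfers this bound to $b$. In both cases we get
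\[
\sum_\mu\av{\psi}_{\mu,b}^2\lesssim e^{N[\F(b)+\gamma]}\Dir(\psi).
\]

Every $m$ has a bottom $b\in V_m$ with $\F(b)\le\F(m)$. Lemma~\ref{l:radial} then gives
\[
\sum_\mu\av{\psi^2}_{\mu,m}\lesssim e^{N[\F(m)+\gamma]}\Dir(\psi).
\]
For $m_-\le m<m_\alpha$ we use the bottom chosen for $m_\alpha$. By Eq.~(\ref{e:mix}), $\|\psi\|^2\lesssim e^{N\gamma}\Dir(\psi)$ whenever the conditions hold. Therefore, for small $\eps>0$,
\[
\mathcal N(\gamma+\eps)\le v(\gamma-\eps)P+O(1).
\]
With Eq.~(\ref{e:lower}), this proves the limit of $\mathcal N(\gamma)/P$.

Finally, let $\gamma>\max\{E,B\}$. Two bottoms would force $B\ge\gamma$, so there is only one. It falls under the second case, because $E<\gamma$. Only one condition is imposed, and hence $\omega_1\gtrsim e^{-N\gamma}$.
\end{proof}

\medskip
{\it Log-Sum-Exponential model:} For an interaction strength $\lambda>0$, let
\begin{equation}\label{e:lse}
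H(s)=-\frac1\lambda\ln\sum_\mu e^{\lambda Nm^\mu(s)} .
\end{equation}
By Eq.~(\ref{e:logsum}), this has the form (\ref{e:H}) with $u(m)=\max\{m,\phi\}$, where
\begin{equation}
\phi=\begin{cases}m_\alpha,&m_\alpha\le\tanh\lambda,\\ (\alpha+\ln\cosh\lambda)/\lambda,&m_\alpha>\tanh\lambda.\end{cases}
\end{equation}
Reference~\cite{ss} adds a Hopfield term and keeps only the part due to the retrieved pattern. Keeping that part amounts to adding $m^2/2$ to $u$, which Theorem~\ref{t:spec} allows. The full Hopfield term changes by an amount of order $\sqrt{P/N}$ under one flip, and we do not include it.

The condition $\phi<\tanh\beta$ is equivalent to $\alpha<\alpha_c$, where
\begin{equation}\label{e:ac}
\alpha_c=\begin{cases}\beta\tanh\beta-\ln\cosh\beta=I(\tanh\beta),&\lambda\ge\beta,\\ \lambda\tanh\beta-\ln\cosh\lambda,&\lambda<\beta.\end{cases}
\end{equation}
This is the binary counterpart of the boundary in Ref.~\cite{pps}. If $\alpha\ge\alpha_c$, then $\F$ is increasing and $E=B=0$, so the dynamics mixes in time $e^{o(N)}$.

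If $\alpha<\alpha_c$, then $\F$ increases on $[m_\alpha,\phi]$ and is convex on $[\phi,1]$. On the second interval its minimum is $-\ln\cosh\beta$, attained at $\tanh\beta$. Since $\G(m_\alpha)=\F(m_\alpha)$, every valley of positive depth has its minimum at $\tanh\beta$. Its rim is at most $\F(\phi)$, and at most $\G(m)$ for each $m\ge\phi$. So $(\phi,1]$ is a deepest valley, and
\begin{align}
E&=\ln\cosh\beta+\min\Big\{I(\phi)-\beta\phi,\ \min_{m\ge\phi}\G(m)\Big\}>0,\label{e:E}\\
B&=\min\big\{I(\phi)-\alpha,\ I(\phi)-\beta\phi+\ln\cosh\beta\big\}.
\end{align}
There are $(1+o(1))P$ modes slower than $e^{-N\gamma}$ for each $0<\gamma<E$, and $o(P)$ for each $\gamma>E$.

When $\lambda\ge\beta$ and $\alpha<\alpha_c$, we have $\phi=m_\alpha$ and $B=0$. We denote the resulting value of $E$ by $E_*$. To compute it, minimize the convex function $J(m,q)-\beta m$ subject to $m\ge m_\alpha\ge q$. The unconstrained minimum is at $m=\tanh(\beta/2)$, $q=m^2$. If this point violates one of the two constraints, that constraint becomes an equality. The three cases are listed in Table~\ref{tab}.

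\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
Range of $m_\alpha$ & $E_*$ & Name in coding theory\\\hline
$\tanh(\beta/2)\le m_\alpha<\tanh\beta$ & $E_{\rm sp}:=\alpha-\beta m_\alpha+\ln\cosh\beta$ & sphere packing\\\hline
$\tanh^2(\beta/2)\le m_\alpha\le\tanh(\beta/2)$ & $\ln\cosh\beta-2\ln\cosh(\beta/2)-\alpha$ & random coding\\\hline
$0<m_\alpha\le\tanh^2(\beta/2)$ & $\frac12(1-m_\alpha)\ln\cosh\beta$ & expurgated\\\hline
\end{tabular}
\caption{The barrier of the LSE model for $\lambda\ge\beta$. The names refer to the binary symmetric channel with error probability $p=1/(1+e^{2\beta})$. The function $\F$ alone would give $E_{\rm sp}$ in all three ranges, which is too large by a factor tending to two as $\alpha\to0$.}
\label{tab}
\end{table}

We now follow a single memory. Let $X_t$ be the state after $t$ steps. Let $\tau$ be the first time at which $m^\nu(X_t)\ge m^1(X_t)$ for some $\nu\ne1$. Put $t_0=\lceil N\ln^2N\rceil$; whp every neuron is updated within $t_0$ steps.

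\begin{theorem}\label{t:life}
Consider the heat-bath dynamics of Eq.~(\ref{e:lse}).

(a) Let $\alpha<\alpha_c$. Suppose that $m^1(X_0)\ge m_0$ for a fixed $m_0>\phi$, and that $(X_0,\xi^1)$ is independent of the other patterns. Then $N^{-1}\ln\tau\to E$ in probability. Moreover $m^1(X_t)\to\tanh\beta$ in probability along any deterministic times $t_0\le t\le e^{N\gamma}$, with $0<\gamma<E$ fixed.

(b) If $\alpha>\alpha_c$, then from any initial state $\tau\le CN$ whp, for a constant $C$.
\end{theorem}

\begin{proof}
Write $s\le s'$ if $s'$ agrees with $\xi^1$ wherever $s$ does. Both $m^1$ and $m^1-m^\nu$ are nondecreasing in this order. Let $Y^y_t$ be the chain that starts at $X_0$, updates the same neurons as $X_t$, and sets each updated neuron equal to $\xi_i^1$ with probability $(1+y)/2$. We drive all chains by the same uniform random numbers.

Once every neuron has been updated, $Y^y_t$ has the product law $\rho_y$ with mean $y\xi^1$. For $y=\tanh\beta$, its density with respect to the uniform law is $e^{N(\beta m^1-\ln\cosh\beta)}$. The overlap of $Y^y_t$ has drift $(y-m^1)/N$ and steps of size at most $2/N$. Azuma's inequality shows that whp, uniformly for $t\le t_0$,
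\begin{equation}\label{e:drift}
m^1(Y^y_t)=y+(1-1/N)^t\,[m^1(X_0)-y]+o(1).
\end{equation}
One flip changes $H$ by at most $2$. Hence $X_t\le Y_t^{\tanh\beta}$ at all times. In what follows, $\eps>0$ is small and $\eta$ denotes a quantity that tends to zero with $\eps$.

To bound $\tau$ from below in (a), define the decreasing set
\[
U=\{s:m^1\le\phi+\eps,\text{ or }m^1\le m^\nu+\eps\text{ for some }\nu\neq1\}.
\]
Outside $U$, Lemma~\ref{l:count} shows that pattern $1$ carries all but an exponentially small fraction of the sum in Eq.~(\ref{e:lse}). An updated neuron then takes the value $\xi_i^1$ with probability $(1+\tanh\beta)/2-o(1)$. With $y=\tanh\beta-\eps$, it follows that $X_t\ge Y_t^y$ until $Y^y_t$ enters $U$.

Whp this entry does not happen by time $t_0$. Indeed, Eq.~(\ref{e:drift}) keeps $m^1(Y_t^y)$ above $\phi+3\eps$. Also, $Y_t^y$ is independent of the other patterns, so by a union bound their overlaps stay below $m_\alpha+\eps$.

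At a later first entry, either $m^1$ is within $2/N$ of $\phi+\eps$, or $m^1\ge\phi$ and $|m^1-m^\nu|\le\eps$ for some $\nu\neq1$. Pattern $1$ is isolated whp. By Lemma~\ref{l:pair}, compactness of the set of laws, and Eq.~(\ref{e:E}), these configurations have $\rho_y$-probability at most $e^{-N(E-\eta)}$. A union bound over time shows that whp there is no entry before time $e^{N(E-2\eta)}$. This bounds $\tau$ from below. Until that time $Y^y_t\le X_t\le Y_t^{\tanh\beta}$, which also proves the claim about the overlap.

To bound $\tau$ from above, use the decreasing set
\[
U'=\{s:m^1\le\phi-\eps,\text{ or }m^1\le m^\nu\text{ for some }\nu\ne1\}.
\]
We claim that $\rho_{\tanh\beta}(U')\ge e^{-N(E+\eta)}$. The sphere $m^1=\phi-\eps$ accounts for the first term in Eq.~(\ref{e:E}). For the second, take a regular pair $(m,q)$ close to the minimizer, and round $q$ so that the Hamming distance is even. There are $\asymp e^{N[\alpha-I(q)]}$ patterns $\nu$ at overlap $q$ from $\xi^1$. For each of them, a fraction $\asymp e^{-N[J(m,q)-I(q)]}$ of the configurations has $m^1=m^\nu=m$. By Eq.~(\ref{e:cover}), each configuration is counted at most $e^{o(N)}$ times. This proves the claim.

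Whatever the past, a block of $t_0$ steps ends with $Y^{\tanh\beta}$ in $U'$ with probability at least $\rho_{\tanh\beta}(U')/2$. So whp $X_t$ enters $U'$ by time $e^{N(E+2\eta)}$. In case (b), Eq.~(\ref{e:drift}) shows that it enters $U'$ within $O(N)$ steps.

It remains to show that $\tau$ occurs within $O(N)$ further steps once $m^1\le\phi-\eps$. If $\phi=m_\alpha$, it has already occurred, by Eq.~(\ref{e:cover}). Suppose $\phi>m_\alpha$. Before time $\tau$, and while $m^1\le\phi-\eps/2$, all overlaps are at most $\phi-\eps/2$. Lemma~\ref{l:count} then shows that the sum in Eq.~(\ref{e:lse}) equals $(1+o(1))P\cosh^N\lambda$, both at the current state and at its neighbours. Each update is therefore a fair coin up to $o(1)$.

We can thus bound $X_t$ from above by a copy of $Y^{m_\alpha/2}$ started at the entry time. By Eq.~(\ref{e:drift}), whp its overlap stays below $\phi-\eps/2$ and falls below $3m_\alpha/4$ within $O(N)$ steps. By then $\tau$ has occurred, again by Eq.~(\ref{e:cover}).
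\end{proof}

\medskip
{\it Comparison with all noisy memories:} A comparison between architectures needs a common noise level, since multiplying $H$ by a constant changes the temperature. Put $p=1/(1+e^{2\beta})$. Call a Markov chain on $\{\pm1\}^N$ $p$-noisy if each step picks a uniformly random neuron and gives it each of its two values with probability at least $p$.

The update probabilities may otherwise depend in any way on the state, the neuron, the time and the list of patterns. They may not depend on which message is currently stored. Detailed balance is not required. The heat-bath dynamics of every Hamiltonian that changes by at most $2$ under one flip is $p$-noisy, and this includes Eq.~(\ref{e:lse}).

\begin{theorem}\label{t:opt}
Consider any sequence of $p$-noisy chains, and fix $\eps>0$.

(a) Encode a uniformly chosen one of $P$ messages in $X_0$ by any rule, and read it from $X_t$ by any rule. If $\alpha>I(\tanh\beta)$, the probability of a correct readout tends to zero for $t\ge t_0$. If $\alpha<I(\tanh\beta)$, it tends to zero for $t\ge e^{N(E_{\rm sp}+\eps)}$.

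(b) For independent uniform patterns and $\alpha<I(\tanh\beta)$, from any initial state $\tau\le e^{N(E_*+\eps)}$ whp.
\end{theorem}

Apply Theorem~\ref{t:life} with $X_0=\xi^1$ and $\lambda\ge\beta$. It shows that the LSE model attains the capacity in (a), and attains the exponent in (b) at every load below capacity. It attains the exponent in (a) when $I(\tanh(\beta/2))\le\alpha<I(\tanh\beta)$. In that range no choice of patterns, dynamics or readout gives a larger exponent.

\begin{proof}
When $\phi=m_\alpha$, the upper bound in Theorem~\ref{t:life}(a) used only one property of the dynamics, namely $X_t\le Y_t^{\tanh\beta}$. Every $p$-noisy chain has this property, which proves (b).

For (a), realize each update as a random proposed value multiplied by an independent sign that equals $-1$ with probability $p$. This is possible because the update probabilities lie in $[p,1-p]$.

Consider a block of $t_0$ steps in which every neuron is updated. Let $z\in\{\pm1\}^N$ collect the signs used in the last update of each neuron. Fix the starting state and all other randomness. Then the map from $z$ to the final state is a bijection. To see this, take two different vectors $z$ and look at the earliest update at which they differ. The two trajectories agree before it and make the same proposal. The neuron therefore receives opposite values, and it is not updated again.

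Let $\psi^j_\mu(s)$ be the probability that the readout at time $t$ returns $\mu$, given the state $s$ at time $jt_0\le t$. Since $\sum_\mu\psi_\mu^j(s)=1$,
\begin{equation}\label{e:vol}
\sum_\mu\sum_s\psi^j_\mu(s)=2^N .
\end{equation}
The probability of a correct readout is at most $\Sigma_0$, where $\Sigma_j=P^{-1}\sum_\mu\max_s\psi_\mu^j(s)$.

Suppose $\alpha>I(\tanh\beta)$. For some $c>0$, whp $z$ takes a value whose probability is at most $2^{-N}e^{N(\alpha-c)}$. The bijection gives
\[
\max_s\psi^0_\mu\le o(1)+2^{-N}e^{N(\alpha-c)}\sum_s\psi^1_\mu(s).
\]
By Eq.~(\ref{e:vol}), $\Sigma_0\to0$.

Now suppose $\alpha<I(\tanh\beta)$. Let $S$ be the set of vectors $z$ with mean $m$, where $m<m_\alpha$ is close to $m_\alpha$. These vectors are equally likely. For large $N$ we have $|S|\ge N^32^N/P$, and their total probability $\delta$ is at least $e^{-N(E_{\rm sp}+\eps/2)}$. A block updates every neuron with probability at least $1/2$. The bijection gives
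\[
\max_s\psi_\mu^{j-1}\le(1-\delta/2)\max_s\psi^j_\mu+\frac{\delta}{|S|}\sum_s\psi_\mu^j(s).
\]
Average over $\mu$ and use Eq.~(\ref{e:vol}). We get $\Sigma_{j-1}\le(1-\delta/2)\Sigma_j+\delta/N^3$. Hence
\[
\Sigma_0\le\exp\big(-\delta\lfloor t/t_0\rfloor/2\big)+2/N^3\longrightarrow0 .\qedhere
\]
\end{proof}

\medskip
{\it Discussion:} For the energies (\ref{e:H}), the slow dynamics can be read from a landscape, as Ref.~\cite{ss} proposed, provided that the passes $\G$ are included. Even the exact equilibrium free energy of the two largest overlaps does not in general give these passes. In Theorem~\ref{t:free}, two patterns may have any mutual overlap with $I(q)\le2\alpha$. A typical memory only has neighbours with $I(q)\le\alpha$, and it is this stricter constraint that enters Eq.~(\ref{e:FG}).

Two conclusions of Ref.~\cite{ss} about the LSE model change when the exact binary statistics are used. First, in the retrieval phase the landscape is tilted all the way towards the memories only when $\alpha\le I(\tanh\lambda)$. Above this load, $\F$ has a second local minimum at $m_\alpha$, where no pattern is recalled. Second, as $\beta\to\infty$ the threshold (\ref{e:ac}) tends to $\lambda-\ln\cosh\lambda$. The value $\lambda-\lambda^2/2$ is its Gaussian approximation.

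The order of limits matters here. At exactly zero temperature, a typical pattern remains a fixed point up to the larger load $2\lambda-\ln\cosh2\lambda$ \cite{albanese,gayrard}. By Theorem~\ref{t:life}(b), any fixed positive temperature destroys this extra capacity.

Our results give exponents and not prefactors. We have not determined the barriers for costs that depend on several extreme overlaps, although Theorem~\ref{t:free} gives their free energy. Below the load $I(\tanh(\beta/2))$, we have only shown that the best lifetime exponent with arbitrary encoding and readout lies between $E_*$ and $E_{\rm sp}$. Whether a driven network can outlast every equilibrium network in that range remains to be decided.

\end{document}
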